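# Exact Minimax Risk at the Critical Order in Tensor Sobolev Space Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a regression function in a ball of the tensor Sobolev space of order $p$ on $[0,1]^d$, and let $T=D^m$, where $\sum m_j/p_j=1$. At this critical order, the highest for which $T(f)$ must be square integrable, the optimal rate of Koo (1992) is a constant. Under the regularity conditions of that paper, we determine the limit of the minimax $L_2$ risk. It is proportional to the best constant $K$ in an inequality of Hardy–Littlewood type on the orthant, and the least favorable functions concentrate at a vertex of the cube. A variational formula and two-sided bounds for $K$ are given for every critical order. For $T=\partial^d/\partial x_1\cdots\partial x_d$ and $p=(d,\dots,d)$, we find $K=2.679\ldots$ from a transcendental equation when $d=2$, and show that $K$ has exact order $d^{3/4}(4d/\pi^2)^d$ as $d$ grows. If the loss is measured on a box away from the boundary, $K$ is replaced by $1$.

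KEYWORDS: Regression, mixed derivative, exact minimax risk, Hardy–Littlewood inequality, Mellin transform.

## 1. INTRODUCTION.

Let $f(X)=E(Y|X)$, where $X$ takes values in the unit cube, and suppose that $f$ and its pure derivatives $\partial^{p_j}f/\partial x_j^{p_j}$ are bounded in $L_2$. Extending Stone (1982), Koo (1992) found the optimal rate $n^{-\gamma}$ for estimating $T(f)=D^mf$ from $n$ observations, where
$$\gamma=\frac{1-\sum m_j/p_j}{2+\sum 1/p_j}.$$
That result reaches its limit at the *critical order* $\gamma=0$. Beyond it the minimax risk is infinite. At the critical order, Koo's theorems place the error between two unspecified constants.

Our purpose is to close this gap. We give a lower bound that holds for every sample size and is asymptotically attained. It exceeds the best bound obtainable from functions supported inside the cube, such as those in Koo's proof, by a factor $K$. This factor is the best constant in
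$$\|D^mf\|\le K\prod_{j=1}^d\Big\|\frac{\partial^{p_j}f}{\partial x_j^{p_j}}\Big\|^{m_j/p_j}$$
for $L_2$ norms on the orthant, with no boundary conditions. Most of the paper is devoted to finding $K$. For the operator $\partial^d/\partial x_1\cdots\partial x_d$, which Koo gives as an example, and $p=(d,\dots,d)$, it grows faster than exponentially in $d$.

Exact risks are known in related problems with a positive rate exponent. Nussbaum (1985) showed that the endpoints of an interval do not change the asymptotic constant for estimating $f$, and Efromovich (1998) treated univariate derivatives. The connection between sharp inequalities and recovery of derivatives is also well established; see Magaril-Il'yaev and Osipenko (2003).

On the whole space the constant in the inequality above is $1$, by Plancherel's theorem; Castro and Hytönen (2014) study sharp constants there in other norms. On the half-line, Hardy and Littlewood (1932) proved the sharp inequality $\|f'\|^2\le2\|f\|\,\|f''\|$, and Ljubič (1960) and Kupcov (1975) gave procedures for higher orders. On the orthant, finiteness of $K$ belongs to the embedding theory of Besov, Il'in and Nikol'skii (1978), but we know of no earlier determination of its value. It is not in general a product of half-line constants. For $\partial^2/\partial x_1\partial x_2$ and $p=(2,2)$, that product is $2$, whereas $K=2.679\ldots$.

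The reduction of the statistical problem to $K$ uses standard localization and compactness arguments. To find $K$ we use the Mellin transform, the usual tool at corners since Kondrat'ev (1967). Costabel, Crouzeix, Dauge and Lafranche (2015) used it to find the effect of corners on the inf-sup constant of the divergence. Here we apply it in each variable separately and obtain a convolution with an explicit *positive* measure. Its mass is a product of cotangents. Similar products, and their exponential growth, occur in half-line bounds for point values of derivatives; see Kalyabin (2004) and Lunev and Oridoroga (2009).

Section 2 contains the results and some remarks. They are proved in Section 3, except for the Mellin computation, which is in the Appendix.

## 2. EXACT MINIMAX RISK.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with $X\in\mathcal D=[0,1]^d$. Given $X=x$, the response has law $P_{f(x)}$ and mean $f(x)$. Write $\partial_j=\partial/\partial x_j$, and let $\|\cdot\|$ denote the $L_2$ norm on the domain under discussion.

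**Tensor Sobolev space.** *For positive integers $p_1,\dots,p_d$, let $W$ consist of the functions on $\mathcal D$ for which*
$$\|f\|_p=\|f\|+\sum_{j=1}^d\|\partial_j^{p_j}f\|$$
*is finite. The parameter space is $\mathcal F=\{f\in W:\|f\|_p<C_1\}$.*

Let $T=D^m=\partial_1^{m_1}\cdots\partial_d^{m_d}$ and $\theta_j=m_j/p_j$. Unless stated otherwise, **the order is critical:** $\sum\theta_j=1$. We use the three conditions of Koo (1992).

(**i**) *For $f_1,f_2\in\mathcal F$, the Kullback–Leibler information between $P_{f_1(x)}$ and $P_{f_2(x)}$ is at most $C_2|f_1(x)-f_2(x)|^2$.*

(**ii**) *$X$ has a density lying between two positive constants on $\mathcal D$.*

(**iii**) *$\operatorname{Var}(Y|X=x)$ is bounded, uniformly in $x$ and $f\in\mathcal F$.*

The loss is the $L_2$ norm $\|\cdot\|_E$ on a box $E=E_1\times\cdots\times E_d$, where the $E_j\subset[0,1]$ are closed intervals of positive length. Let $S$ be the set of $j$ for which $E_j$ contains $0$ or $1$, and put
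$$O_S=\{x\in R^d:x_j\ge0\text{ for }j\in S\}.$$
Let $K_S$ be the least constant such that, with norms over $O_S$,
$$\|D^mf\|\le K_S\prod_{j=1}^d\|\partial_j^{p_j}f\|^{\theta_j},\qquad f\in C_c^\infty(R^d).\tag{2.1}$$
We write $K$ when $S=\{1,\dots,d\}$, which includes the main case $E=\mathcal D$. Translation shows that $K_S\le K$. With $0^0=1$, set
$$c^*=C_1K_S\prod_{j=1}^d\theta_j^{\theta_j}.$$

**Theorem 1.** *Assume Conditions (i)–(iii), and let the order of $T$ be critical. If $0<c<c^*$, then for every $n$ and every estimator $\widehat T_n$,*
$$\sup_{f\in\mathcal F}P_f\big(\|\widehat T_n-T(f)\|_E\ge c\big)=1.\tag{2.2}$$
*There are estimators for which this supremum tends to $0$ for every $c>c^*$. Moreover,*
$$\lim_{n\to\infty}\ \inf_{\widehat T_n}\ \sup_{f\in\mathcal F}E_f\|\widehat T_n-T(f)\|_E=c^*.$$

Proof. Given in Section 3.

Thus the limit does not depend on the design density or the noise, and an arbitrarily small box at a vertex carries the same limiting risk as the whole cube.

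To describe $K$, put
$$r_j=\min(m_j,p_j-m_j),\qquad \alpha_{jl}=\frac{(2l-1)\pi}{2p_j},\qquad \kappa_j=\prod_{l=1}^{r_j}\cot\frac{\alpha_{jl}}2 .$$
Let $\mu_j$ be the convolution, over $1\le l\le r_j$, of the finite positive symmetric measures
$$\delta_0+\frac{2p_j\cot\alpha_{jl}}{\pi}\,\frac{\sinh\{(p_j-l+\frac12)u\}}{\sinh(p_ju)}\,du\tag{2.3}$$
on the line. An empty convolution is $\delta_0$. Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$.

**Theorem 2.** *For every critical order,*
$$K^2=\sup_{\psi}\frac{\langle\psi,\mu*\psi\rangle}{\prod_{j=1}^d\left(\int_{R^d}e^{2p_ju_j-2m\cdot u}\psi(u)^2\,du\right)^{\theta_j}},\tag{2.4}$$
*where $\psi$ ranges over the nonzero real functions for which all $d$ integrals are finite. In particular,*
$$\prod_{j:\,r_j\ge1}\frac{\kappa_j}{6\sqrt{r_j}}\le K\le\prod_{j=1}^d\kappa_j.\tag{2.5}$$

Proof. Given in Section 3.

For the mixed derivative of order one in each variable, with equal $p_j$, much more can be said.

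**Theorem 3.** *Let $d=2$, $m=(1,1)$ and $p=(2,2)$. Let $\lambda=0.7155\ldots$ be the unique root in $(0,\pi/4)$ of*
$$\lambda=\pi\cos^2(3\lambda/2).$$
*Then $K^2=\sec2\lambda\approx7.18$. That is, on the quarter plane,*
$$\|\partial_1\partial_2f\|^2\le\sec(2\lambda)\,\|\partial_1^2f\|\,\|\partial_2^2f\|,\qquad f\in C_c^\infty(R^2),$$
*and the constant cannot be reduced.*

Proof. Given in Section 3.

**Theorem 4.** *Let $m=(1,\dots,1)$ and $p=(d,\dots,d)$. There are absolute constants $C_3,C_4>0$ such that, for all $d\ge2$,*
$$C_3\,d^{3/4}\Big(\frac{4d}{\pi^2}\Big)^d\le K\le C_4\,d^{3/4}\Big(\frac{4d}{\pi^2}\Big)^d .$$

Proof. Given in Section 3.

**Remark 1.** Plancherel's theorem and Hölder's inequality give $K_\emptyset\le1$, and plane waves with slowly varying cutoffs give equality. The hypotheses in Koo's lower bound extend smoothly by zero outside the cube. On all such members of $\mathcal F$, the estimator $0$ has loss at most $C_1\prod\theta_j^{\theta_j}$, so no refinement of that construction can give a larger bound. In the setting of Theorem 4 this is $C_1/d$, while the limiting risk on the cube has order $C_1d^{-1/4}(4d/\pi^2)^d$.

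**Remark 2.** In the setting of Theorem 3, $K_{\{1\}}=\sqrt2$. For the upper bound, take the Fourier transform in $x_2$, apply the Hardy–Littlewood inequality in $x_1$, and use Cauchy–Schwarz. Product functions give the lower bound. The limiting risk is therefore $C_1/2$ on an interior box, $C_1/\sqrt2$ on a box that meets a side but no vertex, and approximately $1.34\,C_1$ on a box containing a vertex.

**Remark 3.** The vertex effect can also be large in the plane. For $m=(k,k)$ and $p=(2k,2k)$, (2.5) gives
$$\frac{\log K}{k}\longrightarrow\frac8\pi\int_0^{\pi/4}\log\cot x\,dx=\frac{8G}{\pi},$$
where $G$ is Catalan's constant.

**Remark 4.** If $\sum\theta_j>1$, the dilated functions $f_h$ in the proof of Theorem 1 satisfy $\|T(f_h)\|_E\to\infty$. Their images can then be chosen arbitrarily far apart, and (2.2) holds for every $c$. We make no claim about exact constants when $\sum\theta_j<1$.

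## 3. PROOF

Below, $C$ denotes a positive constant that may change from line to line, and $\widehat\psi(s)=\int\psi(u)e^{is\cdot u}du$. The space $W$ has an equivalent Hilbert norm. We need the following standard facts.

**Embedding Theorem** [Besov, Il'in and Nikol'skii (1978)]. Restrictions of functions in $C_c^\infty(R^d)$ are dense in $W$. The operator $D^k:W\to L_2(\mathcal D)$ is bounded if $\sum k_j/p_j\le1$, and compact if $\sum k_j/p_j<1$.

For the cube, these follow by extending $f$ by higher order reflection, one coordinate at a time, and taking Fourier transforms.

**Lemma 3.1.** If $f_k\to0$ weakly in $W$, then
$$\|T(f_k)\|_E\le K_S\prod_j\theta_j^{\theta_j}\cdot\sum_j\|\partial_j^{p_j}f_k\|+o(1).$$

**Proof.** For each $j$, choose functions in $C_c^\infty(R)$ whose squares sum to $1$ on $E_j$ and to at most $1$ everywhere. For $j\notin S$, use one function supported in $(0,1)$. For $j\in S$, use two, supported in $(-\infty,1)$ and $(0,\infty)$ respectively. Let $\chi_l$ run over their tensor products.

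After suitable reflections $x_j\mapsto1-x_j$, inequality (2.1) applies to $\chi_lf_k$, by density. In Leibniz's formula for $D^m(\chi_lf_k)$ or $\partial_j^{p_j}(\chi_lf_k)$, every term that differentiates $\chi_l$ tends to $0$ in $L_2$, by compactness. Hence
$$\|T(f_k)\|_E^2\le K_S^2\sum_l\prod_j\|\chi_l\partial_j^{p_j}f_k\|^{2\theta_j}+o(1)\le K_S^2\prod_j\|\partial_j^{p_j}f_k\|^{2\theta_j}+o(1),$$
where the last step is Hölder's inequality. Now use $\prod a_j^{\theta_j}\le\prod\theta_j^{\theta_j}\sum a_j$. ∎

**Proof of Theorem 1.** *Lower bound.* Fix $0<c<c^*$. For $\tau\in(0,\infty)^d$, put
$$\Psi_\tau(x)=(\tau_1\cdots\tau_d)^{1/2}\Psi(\tau_1x_1,\dots,\tau_dx_d).$$
This operation multiplies $\|\partial_j^{p_j}\Psi\|$ by $\tau_j^{p_j}$ and preserves the ratio of the two sides of (2.1). Starting from a nearly extremal function, we can therefore find $\Psi\in C_c^\infty(R^d)$ such that, on $O_S$,
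$$\sum_j\|\partial_j^{p_j}\Psi\|<C_1,\qquad b:=\|D^m\Psi\|>c.$$

After reflections, there is $x^0\in E$ with $x_j^0=0$ for $j\in S$ and $x_j^0$ interior to $E_j$ otherwise. Define $f_h(x)=h\Psi_\tau(x-x^0)$ on $\mathcal D$, with $\tau_j=h^{-1/p_j}$. Then $\|f_h\|=O(h)$. For small $h$, the function $f_h$ belongs to $\mathcal F$, is supported in $E$, and satisfies $\|T(f_h)\|_E=b$. The supports shrink to a point, so $T(f_h)\to0$ weakly.

Put $\eta=(b^2-c^2)/2$. For any $M$ and $\epsilon>0$, we can thus choose $h_1,\dots,h_M<\epsilon$ so that the functions $g_l=T(f_{h_l})$ have pairwise inner products at most $\eta$. Suppose that $L$ of them lie in a ball of radius $c$, and let $\bar g$ be their mean. Summing over these $L$ functions,
$$c^2\ge\frac1L\sum\|g_l-\bar g\|_E^2=b^2-\|\bar g\|_E^2\ge b^2-\frac{b^2}L-\eta .$$
Hence $L\le b^2/\eta$. Under $f=0$, some $l$ therefore satisfies
$$P_0\big(\|\widehat T_n-g_l\|_E<c\big)\le\frac{b^2}{\eta M}.$$
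By Conditions (i)–(ii) and Pinsker's inequality, the laws of the sample under $0$ and $f_{h_l}$ differ in total variation by at most $C\sqrt n\,\epsilon$. Letting $M\to\infty$ and $\epsilon\to0$ proves (2.2).

*Upper bound.* Choose an orthonormal basis $e_1,e_2,\dots$ of $L_2(E)$ consisting of smooth functions supported in the interior of $E$. Let $\Pi_J$ be the projection on the first $J$ of them. We claim that
$$\lim_{J\to\infty}\ \sup_{f\in\mathcal F}\|(I-\Pi_J)T(f)\|_E\le c^*.\tag{3.1}$$
The suprema are nonincreasing. Choose $f_J\in\mathcal F$ within $1/J$ of the supremum, and pass to a subsequence converging weakly to some $f\in W$. Then
$$\|\partial_j^{p_j}(f_J-f)\|^2=\|\partial_j^{p_j}f_J\|^2-\|\partial_j^{p_j}f\|^2+o(1).$$
Lemma 3.1 gives $\limsup\|T(f_J-f)\|_E\le c^*$. Since $(I-\Pi_J)T(f)\to0$, (3.1) follows.

There are estimators $\widehat f_n$ and numbers $\epsilon_n\to0$ with
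$$\sup_{f\in\mathcal F}P_f(\|\widehat f_n-f\|>\epsilon_n)\to0.$$
The least squares tensor spline of order one on $N^d$ equal cells, set to zero on empty cells, will do. Indeed, $E_fY^2$ is bounded on $\mathcal F$. For fixed $N$, Chebyshev's inequality shows that the cell averages converge, uniformly in probability, to the conditional means on the cells. By Condition (ii) and Poincaré's inequality, the resulting step function is within $C/N$ of $f$. It remains to let $N$ grow slowly.

Now define
$$\widehat T_n=(-1)^{|m|}\sum_{l\le J_n}\langle\widehat f_n,D^me_l\rangle e_l,$$
where $J_n\to\infty$ so slowly that $\epsilon_n^2\sum_{l\le J_n}\|D^me_l\|^2\to0$. Integration by parts shows that $\|\widehat T_n-\Pi_{J_n}T(f)\|_E\to0$ uniformly in probability. With (3.1), this proves the second assertion.

Finally, project $\widehat T_n$ on a closed ball containing $T(\mathcal F)$. The loss does not increase and becomes bounded, so the upper bound also holds in expectation. The lower bound in expectation follows from (2.2). ∎

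For integers $0\le k\le q$ with $q\ge1$, define
$$V_{q,k}(s)=\prod_{l=1}^k\frac{\cosh(\pi s/q)+\cos\{(2l-1)\pi/2q\}}{\cosh(\pi s/q)-\cos\{(2l-1)\pi/2q\}} .$$
The factors with indices $l$ and $q+1-l$ are reciprocal. Thus $V_{q,k}=V_{q,q-k}$, and in particular $V_{q,q}=V_{q,0}=1$.

**Definition.** Real functions $f$ on the orthant and $\phi$ on $R^d$ *correspond* if, for every multi-index $k$ with $0\le k_j\le p_j$,
$$\|D^kf\|^2=(2\pi)^{-d}\int\big|\widehat{e^{k\cdot u}\phi}(s)\big|^2\prod_jV_{p_j,k_j}(s_j)\,ds<\infty.\tag{3.2}$$

**Lemma 3.2.** Every real $f\in C_c^\infty(R^d)$, restricted to the orthant, corresponds to some $\phi$. Every real $\phi\in C_c^\infty(R^d)$ corresponds to some $f$ that is smooth in the open orthant. Also,
$$V_{q,k}(s)\ge V_{q,k}(0)/\cosh\pi s.\tag{3.3}$$

**Proof.** Deferred to the Appendix.

**Proof of Theorem 2.** The classical integral
$$\int_R e^{isu}\frac{\sinh au}{\sinh qu}\,du=\frac\pi q\,\frac{\sin(\pi a/q)}{\cosh(\pi s/q)+\cos(\pi a/q)},\qquad 0<a<q,$$
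shows that $\widehat\mu_j=V_{p_j,r_j}=V_{p_j,m_j}$. In particular, $\mu_j$ has mass $\kappa_j^2$. If $f$ and $\phi$ correspond and $\psi=e^{m\cdot u}\phi$, then (3.2) gives
$$\|D^mf\|^2=\langle\psi,\mu*\psi\rangle,\qquad\|\partial_j^{p_j}f\|^2=\int e^{2p_ju_j-2m\cdot u}\psi^2 .$$
Hence $K^2$ is at most the supremum in (2.4).

By Hölder's inequality, the denominator in (2.4) is at least $\|\psi\|^2$. The numerator is at most $\|\psi\|^2\prod\kappa_j^2$. This proves the upper bound in (2.5). It also shows that the quotient is continuous in the weighted norm defined by the sum of the $d$ integrals, so the supremum may be restricted to $\psi\in C_c^\infty(R^d)$.

For such a $\psi$, Lemma 3.2 supplies an $f$. By translating and cutting off, $f$ can be approximated in all the norms (3.2) by restrictions of functions in $C_c^\infty(R^d)$. This proves (2.4).

For the lower bound in (2.5), take $\psi(u)=\prod\psi_j(u_j)$. The quotient becomes the product of
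$$\frac{\langle\psi_j,\mu_j*\psi_j\rangle}{\big(\int e^{2(p_j-m_j)u}\psi_j^2\big)^{\theta_j}\big(\int e^{-2m_ju}\psi_j^2\big)^{1-\theta_j}} .$$
This factor is $1$ if $r_j=0$. Otherwise, let $\psi_j$ be the indicator of $[-L,0]$, where $L=1/(2r_j)$. Since $m_j(1-\theta_j)\le r_j$, the denominator is at most $eL$. The function $1/\cosh\pi s$ is the Fourier transform of $1/\{2\pi\cosh(u/2)\}$, so by (3.3) the numerator is at least $\kappa_j^2L^2/\{2\pi\cosh(1/4)\}$. The bound follows because $4\pi e\cosh(1/4)<36$. ∎

We record a normalization. Translating $\psi$ by $z$ multiplies the $j$th integral in (2.4) by $e^{2p_jz_j-2m\cdot z}$ and leaves the quotient unchanged. We may therefore require that *all $d$ integrals are equal*.

**Proof of Theorem 3.** The function $\pi\cos^2(3\lambda/2)-\lambda$ decreases on $[0,\pi/4]$ and changes sign, so $\lambda$ is well defined. Put $a=2^{-1/2}$ and $Z(s)=\cosh(\pi s/2)$. Here $\mu_1=\mu_2$ and $\widehat\mu_1=(Z+a)/(Z-a)$. By the normalization above and the inequality of means,
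$$K^2=\sup_\psi\frac{\langle\psi,\mu*\psi\rangle}{\int\cosh(2v)\,\psi^2\,du},\qquad v=u_1-u_2.\tag{3.4}$$
We shall construct a positive function $w$, with $\int\cosh(2v)w(v)^2dv<\infty$, such that
$$(\mu_1*\mu_1*w)(v)=\sec(2\lambda)\cosh(2v)\,w(v).\tag{3.5}$$

This suffices. Integrating the Schur inequality
$$2|\psi(u)\psi(u')|\le\psi(u)^2\frac{w(v')}{w(v)}+\psi(u')^2\frac{w(v)}{w(v')}$$
against the positive symmetric convolution kernel gives $K^2\le\sec2\lambda$. Conversely, take $\psi(u)=w(u_1-u_2)1_{[0,L]}(u_2)$. The denominator in (3.4) is $L\int\cosh(2v)w^2$, and the numerator is
$$\int(L-|z_2|)_+\int w(v)w(v-z_1+z_2)\,dv\,\mu(dz).$$
Divided by $L$, this increases to $\langle w,\mu_1*\mu_1*w\rangle$ as $L\to\infty$. Hence $K^2\ge\sec2\lambda$.

To construct $w$, set
$$F(s)=\sin\frac{3\lambda}2\cosh\lambda s+\cos\frac{3\lambda}2\cosh(\pi-\lambda)s,$$
$$H(s)=\frac{F(s)}{(Z(s)+a)^2},\qquad w(v)=\frac1{2\pi}\int_RH(s)e^{isv}ds.$$
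The function $H$ is even and positive on the real line. It is $O(e^{-\lambda|\operatorname{Re}s|})$ at infinity in horizontal strips. In $|\operatorname{Im}s|\le4$, the zeros of $Z+a$ are $\pm3i/2$ and $\pm5i/2$, all simple. Direct calculation gives
$$F(3i/2)=0,\qquad \frac{d}{d\sigma}F(i\sigma)\Big|_{\sigma=3/2}=\pi\cos^2\frac{3\lambda}2-\lambda=0,\qquad F(5i/2)=\sin4\lambda>0.$$
Thus $H$ is analytic in $|\operatorname{Im}s|<5/2$. Since $Z(s\pm2i)=-Z(s)$, the Fourier transform of $\cosh(2v)w(v)$ is
$$\frac{H(s+2i)+H(s-2i)}2=\frac{\cos(2\lambda)F(s)}{(Z(s)-a)^2}=\cos(2\lambda)\,\widehat\mu_1(s)^2H(s).$$
This proves (3.5).

It remains to prove positivity. At the double pole $5i/2$,
$$i\operatorname{Res}\{H(s)e^{isv}\}=(A+Bv)e^{-5v/2},\qquad B=\frac{8\sin4\lambda}{\pi^2}>0,$$
for some constant $A$. Shifting the contour gives
$$\frac1{2\pi}\int_RH(s+4i)e^{isv}ds=e^{4v}w(v)-(A+Bv)e^{3v/2}.$$
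The formula for $H(s-4i)$ is obtained by replacing $v$ by $-v$. Add the two formulas and use $H(s+4i)+H(s-4i)=2\cos(4\lambda)H(s)$. The result is
$$w(v)=\frac{A\cosh(3v/2)+Bv\sinh(3v/2)}{\cosh4v-\cos4\lambda}.$$
Since $w(0)=(2\pi)^{-1}\int H>0$, we have $A>0$. Therefore $w>0$ everywhere, and the formula also gives the required integrability. ∎

**Proof of Theorem 4.** In this proof $c$ and $C$ are positive absolute constants. Put
$$b=\frac{2d}\pi\cot\frac\pi{2d},\qquad\rho=\frac{4b}{\pi^2}=\Big(\frac{4d}{\pi^2}\Big)^2\{1+O(d^{-2})\}.$$
It is enough to show that $K^2/(d^{3/2}\rho^d)$ is bounded above and away from zero.

Since $\mu$ is positive, we may take $\psi\ge0$ in (2.4). Each $\mu_j$ consists of a single factor (2.3), and concavity of $1-e^{-x}$ gives
$$\Big(1-\frac1{2d}\Big)e^{-|u|/2}\le\frac{\sinh\{(d-\frac12)u\}}{\sinh(du)}\le e^{-|u|/2}.$$
Substitute $\omega_j=e^{u_j}$ and $g(\omega)=\psi(u)\prod\omega_j^{-3/2}$. The $j$th integral in (2.4) becomes $\|\omega_j^dg\|^2$. Let $B$ be the operator on $(0,\infty)$ with kernel $\min(\omega,\omega')$, and let $M=\omega^2+bB$, where $\omega^2$ acts by multiplication. Since $(1-1/2d)^d\ge1/2$,
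$$\tfrac12b^d\langle g,B^{\otimes d}g\rangle\le\langle\psi,\mu*\psi\rangle\le\langle g,M^{\otimes d}g\rangle.\tag{3.6}$$

We have $B=U^*U$, where $Ug(x)=\int_x^\infty g$. Let $1_t$ denote the indicator of $[0,t]$, and put
$$U_t=\frac\pi{2t}U1_t,\qquad s_t(x)=\sqrt{\frac2t}\sin\frac{\pi x}{2t}\,1_t(x),\qquad c_t(x)=\sqrt{\frac2t}\cos\frac{\pi x}{2t}\,1_t(x).$$
The Volterra operator $U_t$ has singular values $1,1/3,1/5,\dots$, and $U_ts_t=c_t$. For $t\le t'$ and $h=\log(t'/t)$, integration gives
$$\langle c_t,c_{t'}\rangle=\chi(h):=\frac1{\cosh(h/2)}\cdot\frac{\sin\{\pi(1-e^{-h})/2\}}{\pi(1-e^{-h})/2}.\tag{3.7}$$
Finally, let $t_k=e^{k/d}$ for integers $k$.

*Lower bound.* Take $L=\lfloor\sqrt d\rfloor$ and $g=\sum_{k=1}^Le^{-k}s_{t_k}^{\otimes d}$. By (3.7), $\chi(h)\ge e^{-Ch^2}$ for $0\le h\le1$. Hence
$$b^d\langle g,B^{\otimes d}g\rangle=\rho^d\sum_{k,l=1}^L\chi(|k-l|/d)^d\ge c\rho^dL^2.$$
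For $t\le t'$, we have $0\le\langle s_t,s_{t'}\rangle\le1$ and $0\le\langle\omega^{2d}s_t,s_{t'}\rangle\le t^{2d}/d$. Therefore
$$\|\omega_j^dg\|^2\le\frac1d\sum_{k,l=1}^Le^{-|k-l|}\le\frac{3L}d.$$
By (3.6), $K^2\ge c\,d^{3/2}\rho^d$.

*Upper bound.* The singular values show that $U_tU_t^*\le\frac19I+\frac89c_t\otimes c_t$. For unit vectors $y,y'$, it follows that
$$\langle U_ty,U_{t'}y'\rangle\le\tfrac14\|U_ty+U_{t'}y'\|^2\le\tfrac12\|U_tU_t^*+U_{t'}U_{t'}^*\|\le\frac{5+4\chi(h)}9 .$$
The Hilbert–Schmidt norm gives a second estimate,
$$\|1_tB1_{t'}\|\le(t^3t'/3)^{1/2}\le\frac4{\pi^2}tt'\cdot2e^{-h/2}.$$
Set
$$\beta(h)=\min\Big\{\frac{5+4/\cosh(h/2)}9,\ 2e^{-h/2}\Big\}.$$
Then $e^{-h}\le\beta(h)\le\exp\{-c\min(h^2,h)\}$. Since $\|1_t\omega^21_{t'}\|=tt'e^{-h}$, we obtain
$$\|1_tM1_{t'}\|\le(\rho+1)\,tt'\beta(h).\tag{3.8}$$

Normalize $g$ so that $\|\omega_j^dg\|=1$ for every $j$. Let $g_k$ be its restriction to $\{t_{k-1}<\max_j\omega_j\le t_k\}$. Then
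$$\sum_ke^{2k}\|g_k\|^2\le e^2\sum_j\|\omega_j^dg\|^2=e^2d.$$
Each $g_k$ is supported in $[0,t_k]^d$, so the $d$th tensor power of (3.8) gives
$$\langle g,M^{\otimes d}g\rangle\le(\rho+1)^d\sum_{k,l}\beta(|k-l|/d)^d\,e^{k+l}\|g_k\|\,\|g_l\|.$$
Here $(\rho+1)^d\le C\rho^d$, and
$$\sum_k\beta(|k|/d)^d\le\sum_k\big(e^{-ck^2/d}+e^{-c|k|}\big)\le C\sqrt d.$$
Young's inequality for sequences and (3.6) now give $K^2\le Cd^{3/2}\rho^d$. ∎

## APPENDIX

**Proof of Lemma 3.2.** For a positive integer $q$, define the entire function
$$Q_q(\zeta)=2^{q-1/2}\prod_{l=1}^q\sin\frac{\pi(\zeta+l-\frac12)}{2q}.$$
It has no zeros in $-\frac12<\operatorname{Re}\zeta<q+\frac12$. The multiplication formula for the sine, with $2q$ factors, gives $|Q_q(is)|^2=\cosh\pi s$. Cancellation gives
$$\frac{Q_q(\zeta+1)}{Q_q(\zeta)}=\cot\frac{\pi(\zeta+\frac12)}{2q}.$$
Using $|\cot(x+iy)|^2=(\cosh2y+\cos2x)/(\cosh2y-\cos2x)$, we obtain
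$$|Q_q(k+is)|^2=V_{q,k}(s)\cosh\pi s,\qquad0\le k\le q.\tag{A.1}$$
Since $|\sin(x+iy)|\ge|\sin x|$, this proves (3.3).

By Stirling's formula, for each integer $r\ge0$ the quantity
$$|\Gamma(r+\tfrac12-\zeta)Q_q(\zeta)|\quad\text{has exact order}\quad|\operatorname{Im}\zeta|^{\,r-\operatorname{Re}\zeta}\tag{A.2}$$
as $|\operatorname{Im}\zeta|\to\infty$, uniformly for bounded $\operatorname{Re}\zeta$.

Let $\mathcal A$ consist of the functions $\Phi$ that are analytic in the tube
$$\{-\tfrac12<\operatorname{Re}\zeta_j<p_j+\tfrac12,\ 1\le j\le d\},$$
decrease faster than every power of $|\operatorname{Im}\zeta|$ on closed subtubes, and satisfy $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. By Fourier inversion and Cauchy's theorem, each $\Phi\in\mathcal A$ has the form
$$\Phi(\zeta)=\int\phi(u)e^{\zeta\cdot u}du$$
with $\phi$ real. Every real $\phi\in C_c^\infty(R^d)$ gives a member of $\mathcal A$.

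For $\Phi\in\mathcal A$ and $c_0=(4\pi^3)^{-d/2}$, define
$$f(x)=c_0\int_{R^d}\Phi(is)\prod_j\Gamma(\tfrac12-is_j)Q_{p_j}(is_j)\,x_j^{is_j-1/2}\,ds.\tag{A.3}$$
By (A.2), this real function is smooth in the open orthant and may be differentiated under the integral. In one variable,
$$\frac{d^k}{dx^k}\Gamma(\tfrac12-\zeta)x^{\zeta-1/2}=(-1)^k\Gamma(k+\tfrac12-\zeta)x^{\zeta-k-1/2},$$
and the right side has no poles in $0\le\operatorname{Re}\zeta\le k$. For $0\le k_j\le p_j$, we may therefore move the contours to $\operatorname{Re}\zeta_j=k_j$:
$$D^kf(x)=(-1)^{|k|}c_0\int\Phi(k+is)\prod_j\Gamma(\tfrac12-is_j)Q_{p_j}(k_j+is_j)\,x_j^{is_j-1/2}\,ds.$$
Now (3.2) follows from Plancherel's theorem in the variables $\log x_j$, the identity $|\Gamma(\frac12-is)|^2=\pi/\cosh\pi s$, and (A.1).

It remains to represent each real $f\in C_c^\infty(R^d)$ in the form (A.3). For a multi-index $r$ with all $r_j\ge p_j$, set
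$$\Phi(\zeta)=\frac{(-1)^{|r|}}{(2\pi)^dc_0}\int_{(0,\infty)^d}D^rf(x)\prod_j\frac{x_j^{r_j-1/2-\zeta_j}}{\Gamma(r_j+\frac12-\zeta_j)Q_{p_j}(\zeta_j)}\,dx.$$
This is analytic in the tube, and integration by parts shows that it does not depend on $r$. Taking $r$ large and using (A.2) shows that $\Phi\in\mathcal A$. On $\operatorname{Re}\zeta=0$, the integration by parts can be continued down to $r=0$. Mellin inversion then gives (A.3). ∎
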